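# Greedy Cluster Descriptions in Random High Dimensional Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CLIQUE algorithm describes the dense units of a $d$-dimensional grid by growing maximal rectangles and discarding redundant ones. Agrawal, Gehrke, Gunopulos and Raghavan showed that its expected output size is within a constant factor of optimal when units are independently dense with probability below $1/(8d)$. We determine the order of the ratio between the expected output size and the expected optimum for every probability $p$ bounded away from 1, assuming that each rectangle is grown in a fresh random order of the dimensions. With $t=\ln d/\ln(1/p)$, the ratio is $\Theta(\ln^2(2+t))$ for every grid resolution, every rule for choosing starting units and every rule for discarding rectangles. In this range the ratio is therefore bounded if and only if $p\le d^{-\Omega(1)}$, and it is $\Theta((\ln\ln d)^2)$ for constant $p$. If the units have unequal probabilities, all at most $p$, the worst ratio in the same range is $\Theta(1+t\ln(2+t))$. Finally, for equal probabilities and arbitrary $p\in(0,1)$, the ratio is bounded by a function of $d$ alone.

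**Keywords:** subspace clustering, rectangle cover, DNF minimization, average-case analysis

## 1. Introduction

Grid based clustering partitions a data space into units and reports the connected groups of units that are dense with data. CLIQUE (Agrawal et al., 1998, 2005) presents each group as a union of axis-parallel rectangles, that is, as a DNF expression. Finding a shortest expression is NP-hard (Masek, 1978), so CLIQUE uses a heuristic with two steps. *Greedy growth* covers the dense units with maximal rectangles, and *removal* then discards redundant rectangles.

The guarantee for this heuristic is Theorem 1 of Agrawal et al. (2005). If units are independently dense with probability at most $1/(8d)-\epsilon$, the expected size of the cover is within a constant factor of optimal, with a constant depending on $\epsilon$. The proof shows that clusters are small at such densities and charges one rectangle to each dense unit.

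### 1.1. *Desiderata for a stochastic guarantee*

***Large clusters.*** A short description matters most when a cluster has many units. A guarantee should not rely on clusters being small.

***Explicit dependence on dimensionality.*** It should say how the ratio changes with $d$, uniformly in the resolution of the grid.

***Tightness.*** The heuristic leaves open which unit to grow next and how to break ties during removal. An analysis should say whether these choices matter.

### 1.2. *Contributions and layout of the paper*

Let units be independently dense, and put $t=\ln d/\ln(1/p)$. The *ratio* is the expected size of the heuristic's cover divided by the expected size of an optimal cover. We prove the following bounds. In the first two rows the constants depend only on $\varepsilon$, and each rectangle is grown in a fresh random order of the dimensions.

| Probability of being dense | Range | Ratio | Result |
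|---|---|---|---|
| equal to $p$ | $p\le 1-\varepsilon$ | $\Theta(\ln^2(2+t))$ | Theorem 1 |
| at most $p$ | $p\le 1-\varepsilon$ | $\Theta(1+t\ln(2+t))$ in the worst case | Theorem 2 |
| equal to $p$ | $0<p<1$ | $O(d\,2^d\ln^2 d)$ | Theorem 3 |

The earlier theorem lies in the range $t<1$. Theorems 1 and 2 extend its conclusion to $p\le d^{-\alpha}$ for every fixed $\alpha>0$. They also show that, for $p$ bounded away from 1, no constant independent of $d$ is possible in a larger range. Theorem 3 shows that in a fixed dimension, with equal probabilities, no hypothesis on $p$ is needed.

Section 2 defines the model and discusses earlier work. Section 3 proves Theorem 1, using a lemma on random set systems that is proved in the Appendix. Section 4 proves Theorems 2 and 3, and Section 5 concludes.

## 2. Covering random dense units

We first describe informally where the ratio $\ln^2 t$ comes from. A typical dense unit lies in a dense rectangle of about $t\ln t$ units, and an optimal cover uses such rectangles with bounded average overlap. Greedy growth stops at about $t$ units, which costs one factor of $\ln t$. Its rectangles also overlap as random sets do, which costs a second factor. The main difficulty is to show that removal cannot recover the second factor.

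### 2.1. *Problem statement*

Let $d,\xi\ge2$. The *units* are the $N=\xi^d$ elements of $\{1,\dots,\xi\}^d$. A *region* is a product of $d$ nonempty intervals, and a dimension is *flat* in a region if its interval has length 1. Unless stated otherwise, the set $D$ of *dense* units contains each unit independently with probability $p\in(0,1)$. A region is dense if it is contained in $D$. A *cover* is a set of dense regions whose union is $D$, and $\mathrm{OPT}$ is the least size of a cover.

***Greedy growth.*** While some dense unit is uncovered, choose one such unit $u$, the *seed*. Then draw a fresh, uniformly random order of the dimensions. Starting from $\{u\}$, extend the region along each dimension in turn, as far as possible within $D$ on both sides. Add the resulting region $G_u$ to the collection.

***Removal.*** Delete regions from the collection in any way that leaves a cover.

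We write $\mathrm{ALG}$ for the size of the final cover. The rule that chooses seeds may depend on $D$, on the regions already grown and on its own random bits. The removal rule is unrestricted, so it may be CLIQUE's rule or an optimal one. All our results hold for all such rules.

Throughout,
$$q=1-p,\qquad a=\ln(1/p),\qquad t=\frac{\ln d}{a},\qquad F(t)=1+t\ln(2+t).$$
Thus $p^t=1/d$.

***Examples.*** If $p=d^{-1/100}$, then $t=100$ and the ratio is bounded, although a unit has on the order of $d^{0.99}$ dense neighbors. If $p=1/2$, then $t=\log_2d$ and the ratio is $\Theta((\ln\ln d)^2)$ as $d\to\infty$.

***Remarks.*** A dense region lies within one cluster, so covering $D$ amounts to covering every cluster. Agrawal et al. prescribe a random order of the dimensions for growing a unit; we take these orders to be uniform and independent. No unit is a seed twice. We may therefore draw an order for every unit in advance and hide it until that unit is chosen. This defines $G_u$ for all $u\in D$, and these regions are independent given $D$.

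***Related work.*** For $\xi=2$ and $p=1/2$, $\mathrm{OPT}$ is the length of the shortest DNF of a random Boolean function. Kuznetsov proved the lower bound $(1+o(1))2^d/(\log_2d\,\log_2\log_2d)$, and Korshunov proved an upper bound of the same order. Pippenger (2003) gives this history, improves the upper constant and reproves the lower bound by an entropy argument; see also Sapozhenko and Chukhrov (1989). Lemmas 1 and 2 below supply the estimates of $\mathrm{OPT}$ that we need for general $p$ and $\xi$. Their main ideas, namely counting, entropy and covering in stages, come from that literature.

Those results give a ratio of $O(\ln d\,\ln\ln d)$ for any irredundant cover when $\xi=2$ and $p=1/2$. Irredundancy alone gives nothing better, since almost every Boolean function has an irredundant DNF with $(1+o(1))2^{d-1}$ terms (Sapozhenko, 1968). Theorem 1 lowers this bound to $O((\ln\ln d)^2)$ for CLIQUE and matches it from below.

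In the worst case, Kumar and Ramesh (2003) give an $O(\sqrt{\log n})$-approximation for covering planar rectilinear polygons. Pu and Mendelzon (2005) study the complexity of short descriptions in other languages. Balkanski et al. (2026) analyze a different greedy algorithm, for maximum coverage, on random set systems. We know of no later analysis of CLIQUE's heuristic in the model above.

The Appendix uses the fact that revealing random coordinates makes the remaining ones nearly pairwise independent (Montanari, 2008; Raghavendra and Tan, 2012). The closest use of this idea that we know is by Kozma and Samotij (2023), who combine conditioning with a Janson-type entropy inequality to bound lower tails.

## 3. Stochastic analysis

Except in Lemma 1, we assume in this section that $p\le1-\varepsilon$, so $a\ge\varepsilon$. The letters $c,C$ and the $O$-notation stand for positive constants that depend only on $\varepsilon$. We call $t$ *large* if $t\ge t_0$, where $t_0=t_0(\varepsilon)$ is sufficiently big. Since $d\ge e^{\varepsilon t}$, each factor $\exp(O(\ln^2t))$ that appears below is at most $d^{0.01}$ for large $t$.

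### 3.1. *The optimal cover*

**Lemma 1.** *There is an absolute constant $c>0$ with the following properties.*

*(i) If units are independently dense with probabilities at most $p<1$, then $\mathbb E\,\mathrm{OPT}\ge c\,\mathbb E|D|/F(t)$.*

*(ii) If all these probabilities equal $p\ge1/2$, then $\mathbb E\,\mathrm{OPT}\ge c\,qN/\ln^2d$.*

**Proof:** Let $b=\log_2(4d)\ge3$. Then $\sum_{\ell\ge1}\ell^{-b}\le1+2\cdot2^{-b}=1+1/(2d)$. Summing over regions one dimension at a time gives
$$\sum_B|B|^{-b}\le2N,\qquad \sum_{B\ni u}|B|^{-b-1}\le2. \tag{1}$$
We have $2b+1\le11\ln d$ and $1/q\le1+1/a\le1+2t$. Let $V_0$ be a sufficiently large absolute multiple of $F(t)$. Every $V\ge V_0$ then satisfies $V-1\ge11t\ln V$ and $V\ge4/q$, so
$$V^{2b}p^{V-1}\le 1/V\le q/4. \tag{2}$$

(i) Condition on $u\in D$. By (1) and (2), $u$ lies in a dense region of more than $V_0$ units with probability at most $1/2$. A dense region covers at most $V_0$ of the units for which this does not happen. Hence $\mathbb E\,\mathrm{OPT}\ge\mathbb E|D|/(2V_0)$.

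(ii) Fix an optimal cover for each $D$, and let $\pi_B\le p^{|B|}$ be the probability that it contains $B$. Let $h$ be the binary entropy in natural units. The cover determines $D$, so $Nh(p)\le\sum_Bh(\pi_B)$. For every $y>0$,
$$h(x)\le x\ln(e/x)\le x\ln(1/y)+y.$$
Apply this with $y_B=pq|B|^{-b}/2$. Since $h(p)\ge2pq$, (1) gives $\sum_By_B\le Nh(p)/2$. Therefore
$$\frac{Nh(p)}2\le\Big(\ln\frac2{pq}+b\ln V_0\Big)\mathbb E\,\mathrm{OPT}+\sum_{|B|>V_0}p^{|B|}|B|^b .$$
By (1) and (2), the last sum is at most $pqN/2\le Nh(p)/4$. Since $q\le 1/2$ and $t\le(\ln d)/q$, the coefficient of $\mathbb E\,\mathrm{OPT}$ is at most an absolute multiple of $\ln(1/q)\ln^2d$. Finally, $h(p)\ge q\ln(1/q)$. □

**Lemma 2.** $\mathbb E\,\mathrm{OPT}\le CpN/F(t)$.

**Proof:** Since $\mathrm{OPT}\le|D|$, we may assume that $t$ is large. Split $\{1,\dots,\xi\}$ into consecutive pairs and at most one singleton. This splits the grid into binary cubes. By Hoeffding's inequality, cubes of dimension less than $d/2$ hold at most a fraction $e^{-d/18}$ of the units. We cover their dense units singly.

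Consider one of the other cubes, with $N'$ units. We cover it in stages $j=0,1,\dots$. Let $D_j$ be its set of uncovered dense units before stage $j$. The construction is invariant under reflections of the cube, so each unit lies in $D_j$ with the same probability $p_j$. Once $p_j<p/t^2$, we cover $D_j$ singly and stop. Until then,
$$t_j:=\frac{\ln d}{\ln(1/p_j)}\ge\frac{\varepsilon t}{1+\ln(p/p_j)}\ge\sqrt t .$$
Let $k$ be the largest integer with $2^k/k\le t_j/4$. Then $k=O(\ln t)$, $2^k\ge c\,t_j\ln t$, and $p_j^{-(2^i-1)}\le d^{i/4}$ for $0\le i\le k$.

Stage $j$ uses $k$ disjoint blocks of $g=\lceil\sqrt d\rceil$ dimensions, none of which was used earlier. A *candidate* is a $k$-dimensional subcube with one non-flat dimension in each block. Put $\mu=g^kp_j^{2^k-1}\ge1$, and select each candidate contained in $D_j$ independently with probability $1/\mu$. The expected number selected is $p_jN'/2^k$.

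Whether $u\in D_j$ is determined by the units and random choices within the subcube through $u$ spanned by the dimensions of earlier stages. Units that differ only in the dimensions of stage $j$ therefore belong to $D_j$ independently. Condition on $u\in D_j$, and let $Y$ count the selected candidates through $u$. Then $\mathbb EY=1$. Grouping pairs of candidates by the number $i$ of dimensions they share gives
$$\mathbb EY^2\le1+\sum_{i=0}^k\binom ki g^{-i}p_j^{-(2^i-1)}\le1+(1+d^{-1/4})^k\le3 .$$
Hence $\Pr(Y>0)\ge1/3$ and $p_{j+1}\le2p_j/3$.

There are thus $O(\ln t)$ stages, and they need $O(\sqrt d\ln^2t)\le d/2$ dimensions in total. The expected number of regions used is at most
$$\frac{pN'}{t^2}+\frac{CN'}{t\ln t}\sum_jp_j\big(1+\ln(p/p_j)\big).$$
The sum is $O(p)$, because $p_j/p\le(2/3)^j$ and $x\ln(e/x)$ increases on $(0,1]$. □

### 3.2. *Growing one region*

In Lemmas 3, 4, 5, 7 and 8 we assume that $t$ is large.

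A flat dimension of a region $B$ is *open* if at least one of the layers adjacent to $B$ in that dimension lies in the grid and is dense. Let $X(B)$ count the open dimensions. It depends only on units outside $B$.

A *chain* $\gamma$ is a sequence of regions $\{u\}=B_0\subset\dots\subset B_k$, where $B_i$ extends one flat dimension of $B_{i-1}$ to a length $\ell_i\ge2$. Its *type* is $(\ell_1,\dots,\ell_k)$. The distinct regions formed while growing $u$ make up a chain. A dimension that has been tried without success never becomes open later. Hence, given $D$ and the chain up to $B_i$, the next dimension to be extended is uniform among the $X(B_i)$ open ones.

Call a region *small* if it has at most $0.9t$ units. Put $\theta=1-1/\xi$, and define
$$\psi(V)=\begin{cases}2\theta d\,p^V(1-p^V)(1-1/t)&\text{if }V\le0.9t,\\ 1&\text{otherwise,}\end{cases}\qquad w(\gamma)=\prod_{i<k}\frac1{\psi(|B_i|)}.$$
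A region $B$ is *poor* if it is small and $X(B)<\psi(|B|)$. The preceding paragraph shows that
$$\Pr(\text{the growth of }u\text{ begins with }\gamma\text{, and }B_0,\dots,B_{k-1}\text{ are not poor}\mid D)\le w(\gamma)\,\mathbf 1[B_k\subseteq D]. \tag{3}$$

**Lemma 3.** *Let $\mathcal T$ be a set of types, none a proper prefix of another, for which all regions of a chain except possibly the last are small. Then the sum of $w(\gamma)p^{|B_k|}$ over the chains with type in $\mathcal T$ is at most $CpN$.*

**Proof:** An interval of length $\ell\ge2$ has at most $\theta\xi$ positions, and it offers $\ell$ choices for the coordinate of $u$. So at most $N\prod_i(\theta d\ell_i)$ chains have a given type. With $x_i=p^{|B_{i-1}|}$ we have $p^{|B_k|}=p\prod_ix_i^{\ell_i-1}$. The type therefore contributes at most
$$pN\prod_{i=1}^k\frac{\ell_i\,x_i^{\ell_i-2}}{2(1-x_i)(1-1/t)} .$$
For fixed $\ell_1,\dots,\ell_{i-1}$, the sum of the $i$th factor over $\ell_i\ge2$ is at most
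$$c_i=(1-p^{2^{i-1}})^{-3}(1-1/t)^{-1}.$$
After division by $c_i$, these factors are the transition probabilities of a process that may stop. Their products sum to at most 1 over any prefix-free set. Since $c_i\ge1$ and $k\le1+\log_2t$, the total is at most $pN\prod_{i\le1+\log_2t}c_i\le CpN$. □

The growth of $u$ is *regular* if its chain contains no poor region. It is *good* if it is regular, $|G_u|\le4t$, and no side of $G_u$ is longer than $t^{1/5}$.

**Lemma 4.** *(i) For each unit $u$, $\mathbb E(|G_u|^2\mid u\in D)\le Ct^2$. This also holds for unequal probabilities that are at most $p$.*

*(ii) The expected number of dense units whose growth is not good is at most $pN/t^8$.*

**Proof:** Fix $u\in D$ and its order. The layers examined along a dimension differ from $u$ in that dimension, so they are independent of all earlier steps. If the current region has $V$ units, the probability of adding at least $g$ layers is thus at most $(g+1)p^{gV}$.

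To pass from $V\le y$ units to more than $y$, a step must add at least $g=\lfloor y/V\rfloor$ layers, and $gV\ge y/2$. Hence, for $y\ge1$,
$$\Pr(|G_u|>y)\le d(y+1)p^{y/2}.$$
At $y=4t$ this bound is $(4t+1)/d$. Integrating it against $2y$ over $y\ge4t$ proves (i).

Next let $g=\lfloor t^{1/5}\rfloor$. A step succeeds with conditional probability at least $p^V$. It adds at least $g$ layers with conditional probability at most $(g+1)p^{g-1}\cdot p^V$. The number of successful steps is at most $|G_u|$. So the expected number of sides longer than $t^{1/5}$ is at most $Ct(g+1)(1-\varepsilon)^{g-1}$.

It remains to treat regularity. Fix the $k\le\log_2t$ non-flat intervals of a small region $B$, choose its other coordinates uniformly, and put $x=p^{|B|}\ge d^{-0.9}$. Then $X(B)$ is binomial with $d-k$ trials and success probability
$$\frac2\xi x+\Big(1-\frac2\xi\Big)(2x-x^2)\ge2\theta x(1-x).$$
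As $k/d\le1/(2t)$, its mean $\mu$ satisfies $\mu\ge\varepsilon d^{0.1}/2$ and $\psi(|B|)\le(1-1/(2t))\mu$. By Chebyshev's inequality, $B$ is poor with probability at most $Ct^2d^{-0.1}$. This event is independent of $B\subseteq D$.

Apply (3) to the chain ending at the first poor region, and note that $w$ does not depend on the flat coordinates. Lemma 3, applied to each length $k$, bounds the expected number of irregular growths by $CpNt^2d^{-0.1}\ln t$.

For large $t$, each of the three kinds of failure contributes at most $pN/(3t^8)$. □

### 3.3. *An upper bound for greedy growth*

We compare two estimates. A unit can become a seed only if it escapes all earlier regions, so earlier seeds cannot have had much chance of covering it. On the other hand, the members of any large set of seeds have a substantial chance of covering one another.

**Lemma 5.** *The expected number of seeds is at most $CpN(\ln t)/t$.*

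**Proof:** Let $S=\{u_1,u_2,\dots\}$ be the seeds in order, and put $m=\mathbb E|S|$ and $z=pN/t$. For $u,v\in D$ let $K(u,v)=\Pr(v\in G_u\mid D)$. Since $(1-x)e^x\le1$, the sequence
$$\mathbf 1[v\notin G_{u_1}\cup\dots\cup G_{u_j}]\,\exp\Big(\sum_{i\le j}K(u_i,v)\Big)$$
is a supermartingale given $D$. Stop it when $v$ is chosen as the next seed, or when the growth phase ends. For a seed $v=u_j$ write $H_v=\sum_{i<j}K(u_i,v)$. Optional stopping gives $\mathbb E(\mathbf 1[v\in S]e^{H_v}\mid D)\le1$. Using $x\le\ln t+e^x/t$, we obtain
$$\mathbb E\sum_{v\in S}H_v\le m\ln t+z. \tag{4}$$

A small region that is not poor has an open dimension. So a regular growth reaches a region that is not small, and we call the first such region its *core*. For $u\in D$, let $\alpha_u(Q)$ be the probability, given $D$, that the growth of $u$ is regular with core $Q$.

For a region $Q$ that is not small and a unit $u\in Q$, let $W(Q)$ be the total weight $w$ of the chains from $u$ to $Q$ whose other regions are small. These chains correspond to orders of the non-flat dimensions of $Q$, so $W(Q)$ does not depend on $u$. Below we sum only over $Q$ with $W(Q)>0$. By (3),
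$$\alpha_u(Q)\le W(Q)\,\mathbf 1[u\in Q\subseteq D]. \tag{5}$$
Lemma 3 gives $\sum_Q|Q|W(Q)p^{|Q|}\le CpN$. Since $|Q|>0.9t$,
$$\mathbb E\sum_{Q\subseteq D}W(Q)\le Cz. \tag{6}$$

Define the symmetric function $A(u,v)=\sum_Q\alpha_u(Q)\alpha_v(Q)/W(Q)$. By (5), $A(u,v)\le\sum_{Q\ni v}\alpha_u(Q)\le K(u,v)$. Therefore
$$\sum_Q\frac{\big(\sum_{u\in S}\alpha_u(Q)\big)^2}{W(Q)}=\sum_{u,v\in S}A(u,v)\le|S|+2\sum_{v\in S}H_v. \tag{7}$$
By Lemma 4(ii),
$$\mathbb E\sum_{u\in S}\sum_Q\alpha_u(Q)\ge m-\mathbb E\sum_{u\in D}\Big(1-\sum_Q\alpha_u(Q)\Big)\ge m-z.$$
We may assume $m\ge2z$. The Cauchy–Schwarz inequality, together with (4), (6) and (7), gives
$$m^2/4\le(m-z)^2\le Cz(m+2m\ln t+2z).$$
Hence $m=O(z\ln t)$. □

### 3.4. *A lower bound for every removal rule*

The removal step sees all the regions before it chooses among them, so the regions it keeps are not independent. The following lemma, proved in the Appendix, limits what any such choice can achieve.

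**Lemma 6.** *Let $U$ be a set of $n$ elements and let $s\ge1$. Let $(B_u)_{u\in U}$ be independent random subsets of $U$ of size at most $s$, where each $B_u$ is empty or contains $u$. Let $(B'_u)$ be an independent copy, and put*
$$\Delta=\sum_{u,u'\in U}\Pr(|B_u\cap B'_{u'}|\ge2).$$
*Let $S\subseteq U$ be a random set with arbitrary dependence on $(B_u)$, and put $m=\mathbb E|S|$ and $T=m\ln(en/m)$. For $0<\beta\le1$ and $\Lambda>e$, the expected number of elements outside $\bigcup_{u\in S}(B_u\setminus\{u\})$ is at least*
$$ne^{-sm/n}-\frac T\beta-\beta sm-\frac{sT}{\ln\Lambda-1}-s^2\Lambda^2\Delta .$$

We apply the lemma conditionally on $D$, with $U=D$ and $s=4t$. We take $B_u=G_u$ if the growth of $u$ is good, and $B_u=\emptyset$ otherwise. Then $\Delta$ is a function of $D$.

**Lemma 7.** $\mathbb E\Delta\le pNd^{-1/4}$.

**Proof:** We have
$$\frac{\psi(V)}{d\,p^V}\ge\begin{cases}\varepsilon/2&\text{if }V\le0.9t,\\ d^{-0.1}&\text{if }0.9t<V\le1.8t,\\ 1&\text{if }V>1.8t.\end{cases}$$
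Sizes at least double along a chain. So the middle case occurs at most once, and the sizes of the regions preceding the last region $B$ sum to at most $|B|-1$.

Suppose $|B|\le4t$ and $B$ has $k\le\log_2(4t)$ non-flat dimensions. There are $k!$ chains from a given $u\in B$ to $B$, and (3) gives
$$\Pr(B_u=B\mid D)\le e^{O(\ln^2t)}\,d^{0.1-k}\,p^{1-|B|}\,\mathbf 1[B\subseteq D]. \tag{8}$$

Consider possible outcomes $B,B'$ of good growths, with $k$ and $k'$ non-flat dimensions, whose intersection has $j\ge1$ non-flat dimensions. We first count such pairs together with their seeds. There are $N$ choices for a common unit, and at most $2^kd^{k+k'-j}$ for the non-flat dimensions. There are $e^{O(\ln^2t)}$ choices for the side lengths, offsets and seeds.

Next, $|B\cap B'|\le(j-\frac12)t$. For $j\le4$ this follows from $|B\cap B'|\le t^{4/5}$, and for $j\ge5$ from $|B|\le4t$. Hence
$$\Pr(B\cup B'\subseteq D)=p^{|B|+|B'|-|B\cap B'|}\le p^{|B|+|B'|}d^{\,j-1/2}.$$
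Multiply this by the number of choices and by two copies of the bound in (8). Summing over $k,k',j$ gives $\mathbb E\Delta\le e^{O(\ln^2t)}p^2Nd^{-0.3}$. □

**Lemma 8.** $\mathbb E\,\mathrm{ALG}\ge pN(\ln t)/(20t)$.

**Proof:** Let $S$ be the set of seeds of the regions that are kept. Put $n=pN$ and $m=\mathbb E|S|$, and suppose that $m\le n(\ln t)/(20t)$.

A dense unit outside $\bigcup_{u\in S}(B_u\setminus\{u\})$ either belongs to $S$ or lies in a region whose growth is not good. By Lemma 4 and the Cauchy–Schwarz inequality, those regions have expected total size $O(n/t^3)$. The expected number of such units is therefore $O(n(\ln t)/t)$.

Now apply Lemma 6 given $D$, with $\beta=t^{-1/2}$ and $\Lambda=d^{1/10}$, and average over $D$. The function $ne^{-sm/n}$ is jointly convex in $(n,m)$, and $m\ln(en/m)$ is jointly concave. So the bound holds with the present values of $n$ and $m$, and with $\mathbb E\Delta$ in place of $\Delta$.

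The main term is at least $nt^{-1/5}$. We have $T=O(n(\ln^2t)/t)$, and $s/(\ln\Lambda-1)=O(1)$ because $\ln d\ge\varepsilon t$. By Lemma 7, the four error terms total $O(nt^{-1/2}\ln^2t)$. For large $t$ the expected number of these units is thus at least $nt^{-1/5}/2$, a contradiction. □

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there are $c,C>0$ such that the following holds for all $d,\xi\ge2$ and all seed and removal rules. If each unit is independently dense with probability $p\in(0,1-\varepsilon]$, and $t=\ln d/\ln(1/p)$, then*
$$c\ln^2(2+t)\le\frac{\mathbb E\,\mathrm{ALG}}{\mathbb E\,\mathrm{OPT}}\le C\ln^2(2+t).$$
*In particular, the ratio is bounded over a family of such instances if and only if there is an $\alpha>0$ with $p\le d^{-\alpha}$ throughout the family.*

**Proof:** We always have $\mathrm{OPT}\le\mathrm{ALG}\le|D|$. For $t<t_0$, Lemma 1(i) therefore places the ratio between 1 and a constant. For $t\ge t_0$, Lemmas 1 and 2 and Lemmas 5 and 8 give, respectively,
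$$\mathbb E\,\mathrm{OPT}=\Theta\Big(\frac{pN}{t\ln t}\Big),\qquad \mathbb E\,\mathrm{ALG}=\Theta\Big(\frac{pN\ln t}{t}\Big).$$
The last assertion holds because $p\le d^{-\alpha}$ is equivalent to $t\le1/\alpha$. □

## 4. Other density assumptions

### 4.1. *Unequal probabilities*

The theorem of Agrawal et al. assumes only an upper bound on the probability of being dense. If the probabilities may vary from unit to unit, the threshold for a bounded ratio is unchanged, but the ratio can grow much faster beyond it.

**Theorem 2.** *Let $d,\xi\ge2$ and $0<p<1$.*

*(i) If units are independently dense with probabilities at most $p$, then $\mathbb E\,\mathrm{ALG}\le CF(t)\,\mathbb E\,\mathrm{OPT}$ for an absolute constant $C$.*

*(ii) If $p\le1-\varepsilon$, there are probabilities at most $p$ for which $\mathbb E\,\mathrm{ALG}\ge cF(t)\,\mathbb E\,\mathrm{OPT}>0$ under all seed and removal rules. Here $c>0$ depends only on $\varepsilon$.*

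**Proof:** Part (i) follows from $\mathrm{ALG}\le|D|$ and Lemma 1(i).

For (ii) we may assume that $t$ is large. Give probability 0 to all units outside $\{1,2\}^d$. Call the first $d_1=\lceil d^{1/10}\rceil$ dimensions *inner* and the others *outer*. A unit of $\{1,2\}^d$ is *even* or *odd* according to the sum of its outer coordinates. Give even units probability $p$ and odd units probability $d^{-4/5}\le p$. Let $n=p2^{d-1}$ be the expected number of dense even units.

The even units split into cubes of dimension $d_1$, for which $\ln d_1/\ln(1/p)\ge t/10$. Apply Lemma 2 to these cubes, and cover the dense odd units singly. This gives $\mathbb E\,\mathrm{OPT}\le Cn/F(t)$.

The regions $G_u$ that contain even units are of three kinds.

1. *Some outer dimension is non-flat, and the region has at least 8 units.* Each even unit of the region then lies in a dense 3-dimensional subcube with four odd units. The expected number of such even units is at most $nd^3d^{-16/5}=nd^{-1/5}$.

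2. *All outer dimensions are flat.* Then $u$ is even. Among the first $\lceil d^{0.85}\rceil$ dimensions of its order, either one is inner, or all lead to odd neighbors of $u$ that are not dense. Given $u\in D$, this has probability at most $4d^{-0.05}+\exp(-d^{0.05})$. By Lemma 4(i) and the Cauchy–Schwarz inequality, these regions have expected total size $O(ntd^{-1/40})$.

3. *Some outer dimension is non-flat, and the region has at most 4 units.* The region then contains at most two even units.

For large $t$, regions of the first two kinds cover at most $n/3$ even units in expectation. Hence $\mathbb E\,\mathrm{ALG}\ge n/3$. □

### 4.2. *Probabilities close to one*

When few units fail to be dense, we charge the regions to those units.

**Theorem 3.** *There is an absolute constant $C$ such that, if $d,\xi\ge2$ and each unit is independently dense with probability $p\in(0,1)$, then*
$$\mathbb E\,\mathrm{ALG}\le C\,d\,2^d\ln^2d\;\mathbb E\,\mathrm{OPT}.$$
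*If $\xi(1-p)\ge1$, the factor $2^d$ may be omitted.*

**Proof:** For $p\le1/2$ we have $t\le\log_2d$, and Theorem 2(i) suffices. Let $p>1/2$, and let $Z$ be the number of units that are not dense. If $Z=0$, then $\mathrm{ALG}=1$.

Otherwise, consider a seed $u$. Let $i$ be the first dimension in its order along which the growth does not span the whole grid, and let $J$ be the set of earlier dimensions. Let $R$ be the region just after dimension $i$ is processed. On one side in dimension $i$, the layer adjacent to $R$ contains a unit $v\notin D$.

Given $D$, the region $R$ is determined by $v$, $J$, $i$ and that side. Indeed, $R$ spans the grid in $J$, agrees with $v$ outside $J\cup\{i\}$, and runs from the layer next to $v$ as far as $D$ allows. Different seeds give different regions $R$, because $u\in R\subseteq G_u$ and later seeds lie outside $G_u$. There are $d2^d$ choices of $J$, $i$ and the side, so
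$$\mathbb E\,\mathrm{ALG}\le1+d\,2^d\,\mathbb EZ=1+d\,2^dqN.$$
The first claim follows from Lemma 1(ii) and $\mathbb E\,\mathrm{OPT}\ge\Pr(D\ne\emptyset)\ge1/2$.

For the second claim, the first step of each growth produces a maximal run of dense units along an axis-parallel line. As above, different seeds give different runs. There are at most $Z+N/\xi$ runs in each dimension. If $\xi q\ge1$, this gives $\mathbb E\,\mathrm{ALG}\le2dqN$, and Lemma 1(ii) applies again. □

## 5. Conclusions

For independent units with a common probability $p$ bounded away from 1, and with random growth orders, CLIQUE's descriptions exceed the optimum in expectation by a factor of order $\ln^2(2+\ln d/\ln(1/p))$. The choice of seeds and the removal rule affect only the constant. An asymptotically better heuristic in this model must therefore change the way regions are grown.

Two questions remain. We have not determined the order of the ratio when $p$ tends to 1 while $d$ grows, and we do not claim that the dependence on $d$ in Theorem 3 is best possible. It would also be useful to treat dependent units, since real clusters make neighboring units positively correlated.

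## Appendix: Subfamilies of independent random sets

We prove Lemma 6. The chosen sets are revealed in random order, and we track an estimate of the number of elements that will stay uncovered. The case $m=0$, where $T=0$, is trivial. We write $\mathrm{KL}$ for relative entropy.

***The information in the choice.*** Let $Y_u=B_u$ and $Z_u=B_u\setminus\{u\}$ if $u\in S$. Otherwise let $Y_u$ be a special symbol $*$, and let $Z_u=\emptyset$. Let $\mu_u$ be the law of $B_u$, and put $\sigma=m/n$. Let $\rho_u$ give mass $1-\sigma$ to $*$ and mass $\sigma\mu_u(B)$ to each set $B$.

For every outcome $y$, we have $\Pr(Y=y)\le\prod_{u:y_u\ne*}\mu_u(y_u)$. The density of $Y$ with respect to $\prod_u\rho_u$ is thus at most $\sigma^{-|S|}(1-\sigma)^{|S|-n}$. Hence
$$\mathrm{KL}\Big(Y\,\Big\|\,\prod_u\rho_u\Big)\le nh(\sigma)\le T.$$

Reveal the $Y_u$ in an independent, uniformly random order. After $j$ steps, let $R$ be the set of the $r=n-j$ unrevealed indices. Conditionally on what has been revealed, let $\nu_u$ be the law of $Y_u$, and let $I_{uu'}$ be the mutual information of $Y_u$ and $Y_{u'}$. From now on, sums over $u$ and $u'$ range over $R$. Put
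$$\kappa_j=\mathbb E\,\frac1r\sum_u\mathrm{KL}(\nu_u\|\rho_u)\ge0.$$
The chain rule gives
$$\sum_{j=0}^{n-1}\kappa_j\le T,\qquad \kappa_{j+1}-\kappa_j=\mathbb E\,\frac1{r(r-1)}\sum_{u\ne u'}I_{uu'}\quad(j\le n-2).$$
Summation by parts yields
$$\sum_{j=0}^{n-1}\mathbb E\,\frac1r\sum_{u\ne u'}I_{uu'}=\sum_{j=0}^{n-2}(n-1-j)(\kappa_{j+1}-\kappa_j)=\sum_{j=1}^{n-1}(\kappa_j-\kappa_0)\le T. \tag{9}$$

Call a set $B$ *heavy* for $u$ if $\nu_u(B)>\Lambda\mu_u(B)$, and let $\eta_u$ be the $\nu_u$-mass of the heavy sets. Write $\mathrm{KL}(\nu_u\|\rho_u)$ as the sum, over all values, of the nonnegative terms $\nu_u\ln(\nu_u/\rho_u)-\nu_u+\rho_u$. The heavy sets alone contribute at least $\eta_u(\ln\Lambda-1)$. Therefore
$$\sum_{j=0}^{n-1}\mathbb E\,\frac1r\sum_u\eta_u\le\frac T{\ln\Lambda-1}. \tag{10}$$

***The potential.*** At time $j$, let $x_{uv}$ be the conditional probability that $v\in Z_u$, and let $\lambda_v=\sum_ux_{uv}$. Put $f_v=0$ if $v$ lies in a revealed set $Z_u$, and $f_v=e^{-\lambda_v}$ otherwise. Let $\Phi_j=\sum_{v\in U}f_v$. By Jensen's inequality, $\Phi_0\ge ne^{-sm/n}$. The final value $\Phi_n$ is the number of uncovered elements.

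Condition on the first $j$ steps, and suppose that $u$ is revealed next. The new value $\lambda'_v$ of $\lambda_v$ is the expectation of $\sum_{u'\ne u}\mathbf 1[v\in Z_{u'}]$ given $Y_u$. By convexity of the exponential, the new value of $f_v$ is at least $f_v\mathbf 1[v\notin Z_u](1+\lambda_v-\lambda'_v)$. This expression has expectation
$$f_v\Big(1-x_{uv}\lambda_v+\sum_{u'\ne u}\Pr(v\in Z_u\cap Z_{u'})\Big).$$

Regard $g_{uu'}=\sum_{v\in Z_u\cap Z_{u'}}f_v$ as a function of the pair $(Y_u,Y_{u'})$. Write $\mathbb E_P$ for expectation under the conditional joint law of this pair. Write $\mathbb E_Q$ for expectation under $\nu_u\times\nu_{u'}$, using two independent copies when $u=u'$. Summing over $v$ and averaging over $u$, we find that the conditional expectation of $\Phi_j-\Phi_{j+1}$ is at most $L_j/r$, where
$$L_j=\sum_{u,u'}\mathbb E_Q\,g_{uu'}-\sum_{u\ne u'}\mathbb E_P\,g_{uu'} .$$

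***The loss in one step.*** Let $\tilde g_{uu'}$ equal $g_{uu'}$ when neither argument is heavy, and 0 otherwise. Put $\delta_{uu'}=\Pr(|B_u\cap B'_{u'}|\ge2)$, with no conditioning. Since $f_v\lambda_v\le1/e$,
$$\sum_{u,u'}\mathbb E_Q(g_{uu'}-\tilde g_{uu'})\le2\sum_u\sum_vf_v\lambda_v\Pr(v\in Z_u,\ Y_u\text{ heavy})\le s\sum_u\eta_u, \tag{11}$$
$$\sum_{u,u'}\mathbb E_Q\,g_{uu'}=\sum_vf_v\lambda_v^2\le\sum_v\lambda_v. \tag{12}$$

If $\tilde g_{uu}>0$, its two arguments are sets that are not heavy and that share both $u$ and another element. Hence
$$\mathbb E_Q\,\tilde g_{uu}\le s\Lambda^2\delta_{uu}. \tag{13}$$

For $u\ne u'$, the variational inequality for relative entropy gives
$$-\beta\,\mathbb E_P\,\tilde g_{uu'}\le I_{uu'}+\ln\mathbb E_Q\,e^{-\beta\tilde g_{uu'}}\le I_{uu'}-\beta\,\mathbb E_Q\,\tilde g_{uu'}+\frac{\beta^2}2\,\mathbb E_Q\,\tilde g_{uu'}^2 ,$$
where the second step uses $e^{-x}\le1-x+x^2/2$ for $x\ge0$. When $|Z_u\cap Z_{u'}|\le1$ we have $\tilde g_{uu'}^2\le g_{uu'}$. It follows that $\mathbb E_Q\,\tilde g_{uu'}^2\le\mathbb E_Q\,g_{uu'}+s^2\Lambda^2\delta_{uu'}$. As $\tilde g_{uu'}\le g_{uu'}$ and $\beta\le1$,
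$$\mathbb E_Q\,\tilde g_{uu'}-\mathbb E_P\,g_{uu'}\le\frac{I_{uu'}}\beta+\beta\,\mathbb E_Q\,g_{uu'}+s^2\Lambda^2\delta_{uu'}. \tag{14}$$

Combining (11)–(14) gives
$$L_j\le\frac1\beta\sum_{u\ne u'}I_{uu'}+\beta\sum_v\lambda_v+s\sum_u\eta_u+s^2\Lambda^2\sum_{u,u'}\delta_{uu'} .$$

***Summing the losses.*** Each index belongs to $R$ with probability $r/n$, independently of $Y$. Hence $\mathbb E\sum_v\lambda_v\le(r/n)sm$ and $\mathbb E\sum_{u,u'}\delta_{uu'}\le(r/n)\Delta$. Together with (9) and (10), this gives
$$\Phi_0-\mathbb E\Phi_n\le\sum_{j=0}^{n-1}\frac{\mathbb EL_j}{n-j}\le\frac T\beta+\beta sm+\frac{sT}{\ln\Lambda-1}+s^2\Lambda^2\Delta ,$$
which proves Lemma 6. □
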